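# Understanding Stochastic Natural Gradient Variational Inference as Follow-the-Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic natural gradient variational inference (NGVI) converges at the rate $\mathcal O(\frac1T)$ when the likelihood is conjugate. The known proof, due to Wu and Gardner (2024), goes through stochastic mirror descent for relatively smooth functions. We give a short proof that needs none of this theory. Every NGVI iterate minimizes the sum of the noisy objectives seen so far, and the classical be-the-leader argument then yields the rate. We also settle the constant. The published bound $\frac{V}{T+2}$, where $V$ bounds the gradient variance, contains an arithmetic slip and is false as printed. Under the same assumptions we prove the bound $\frac{c_TV}{T+2}$ with an explicit $c_T\in[2,4)$, and we show that $c_T$ is optimal for every $T$.

## 1. Introduction

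Variational inference replaces a posterior $p(z\mid y)$ with the member of a tractable family that maximizes the evidence lower bound (ELBO). Natural gradient variational inference (NGVI) carries out this maximization by natural gradient descent (NGD) (Amari, 1998). On large datasets the gradient is estimated from mini-batches (Hoffman et al., 2013), and one would like to know how fast the resulting noise averages out.

Wu and Gardner (2024, Theorem 1) answer this question for conjugate likelihoods, with an $\mathcal O(\frac1T)$ rate that is independent of the initialization. Their proof has several layers. It rewrites NGD as mirror descent, identifies the associated Bregman divergence with the Kullback–Leibler (KL) divergence, and verifies relative smoothness and relative strong convexity. The central estimate is then imported from the descent lemma of Hanzely and Richtárik (2021, Lemma 5.2). Later analyses also work within mirror descent (Le Fay et al., 2025; Sun et al., 2025; Guilmeau et al., 2026).

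This work aims to remove these layers. Adding the gradient noise to the negative ELBO as a linear term defines one convex loss per step. We observe that stochastic NGVI is exactly follow-the-leader on these losses. The descent lemma is then replaced by the fact that a function is smallest at its minimizer. Only textbook properties of exponential families are taken for granted, and the complete proof is in §A.

The statement itself needs one correction. Its printed bound $\frac{V}{T+2}$ cannot be proved, because it fails for univariate Gaussians at every $T$. We keep the assumptions, the step sizes, the averaged iterate and both error measures, and we prove the theorem with the smallest constant for which it is true. This constant is below $4$, so the qualitative conclusions of Wu and Gardner are unaffected. The lower bound (§5) is not needed for the convergence proof.

## 2. Background

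**Notation.** We write $\langle\cdot,\cdot\rangle$ for the inner product on the parameter space and $D_{\mathrm{KL}}(q,q')=\mathbb E_q[\log(q/q')]$. Symbols $q,\eta,\omega$ that carry the same decoration always describe the same distribution.

### 2.1. Conjugate Inference with Exponential Families

Let $\mathcal Q$ be a regular and minimal exponential family
$$q(z;\eta)=h(z)\exp\big(\langle\phi(z),\eta\rangle-A(\eta)\big),$$
whose natural parameter $\eta$ ranges over an open convex set $\mathcal D$. We use the following standard facts (Wainwright and Jordan, 2008, Chapter 3). The map from $\eta$ to the expectation parameter $\omega=\mathbb E_q[\phi(z)]=\nabla A(\eta)$ is a bijection from $\mathcal D$ onto an open convex set $\Omega$. On $\Omega$, the convex conjugate $A^*$ is convex and differentiable, with
$$A^*(\omega)=\langle\eta,\omega\rangle-A(\eta),\qquad \nabla A^*(\omega)=\eta. \tag{1}$$

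Let $q^*=p(z\mid y)$ be the posterior. The negative ELBO is $\ell(\omega)=D_{\mathrm{KL}}(q,q^*)-\log p(y)$. The likelihood is *conjugate* if $q^*\in\mathcal Q$, which we assume throughout. Then $\omega^*$ minimizes $\ell$. Taking the expectation of $\log(q/q^*)$ under $q$ and using (1) gives
$$\ell(\omega)-\ell(\omega^*)=D_{\mathrm{KL}}(q,q^*)=A^*(\omega)-\langle\eta^*,\omega\rangle+A(\eta^*). \tag{2}$$
In particular, $\ell$ is convex and $\nabla\ell(\omega)=\eta-\eta^*$.

### 2.2. Stochastic Natural Gradient Descent

In an exponential family, the natural gradient in $\eta$ equals the ordinary gradient in $\omega$ (Raskutti and Mukherjee, 2015). The algorithm therefore takes the following form.

**Definition 1 (Stochastic NGD).** Starting from any $\eta_0\in\mathcal D$, iterate
$$\eta_{t+1}=\eta_t-\gamma_t\widehat\nabla\ell(\omega_t),\qquad \widehat\nabla\ell(\omega_t)=\nabla\ell(\omega_t)+\varepsilon_t, \tag{3}$$
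where $\gamma_t\in(0,1]$ is the step size and $\varepsilon_t$ is the gradient noise.

A noiseless step from $\eta_t$ would land at $(1-\gamma_t)\eta_t+\gamma_t\eta^*\in\mathcal D$. We denote the expectation parameter of this point by $\omega_{t+1,*}$, and note that it is a function of $\omega_t$. The next assumption is that of Wu and Gardner, with the notion of variance due to Hanzely and Richtárik (2021).

**Assumption 1.** There is a constant $V>0$ such that, for all $t\ge0$,

1. (domain) $\eta_{t+1}\in\mathcal D$;
2. (unbiasedness) $\mathbb E[\varepsilon_t\mid\omega_t]=0$;
3. (variance) $\frac1{\gamma_t}\mathbb E[\langle\varepsilon_t,\omega_{t+1,*}-\omega_{t+1}\rangle\mid\omega_t]\le V$.

## 3. Natural Gradient Descent as Follow-the-Leader

This section rewrites the update (3) as an online learning rule. Given a sequence of losses, follow-the-leader (FTL) plays a minimizer of the sum of all past losses. We take
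$$f_t(\omega)=(t+1)\big[\ell(\omega)-\ell(\omega^*)+\langle\varepsilon_t,\omega-\omega^*\rangle\big],\qquad F_t=\sum_{s=0}^{t-1}f_s, \tag{4}$$
with $F_0=0$. Each $f_t$ is convex and vanishes at $\omega^*$.

**Lemma 1 (NGD = FTL).** *Let $\gamma_t=\frac2{2+t}$, and suppose the iterates (3) stay in $\mathcal D$. Then $\omega_t$ minimizes $F_t$ over $\Omega$ for every $t\ge0$.*

The lemma holds for every realization of the noise. It is true because $\nabla F_t$ is affine in the natural parameter, and (3) updates the root of this affine map when a new loss arrives.

## 4. Convergence of Stochastic NGVI

This section states the convergence rate. Define the averaged iterate and the constant
$$\bar\omega_{T+1}=\frac{2}{(T+1)(T+2)}\sum_{t=0}^T(t+1)\,\omega_{t+1},\qquad c_T=\frac4{T+1}\sum_{t=0}^T\frac{t+1}{t+2}.$$
The sequence $c_T$ starts at $c_0=2$ and increases to $4$.

**Theorem 1.** *Let the likelihood be conjugate, let $\gamma_t=\frac2{2+t}$, and let Assumption 1 hold. For every initialization and every $T\ge0$,*
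$$\mathbb E[\ell(\bar\omega_{T+1})]-\min_{\omega\in\Omega}\ell(\omega)=\mathbb E[D_{\mathrm{KL}}(\bar q_{T+1},q^*)]\le\frac{c_TV}{T+2}<\frac{4V}{T+2}.$$

The idea is as follows. By Lemma 1, $\omega_{t+1}$ is the leader after the loss $f_t$ has been revealed. A player who is always one step ahead in this way does no worse than any fixed point, in particular $\omega^*$. Hence $\sum_t f_t(\omega_{t+1})\le0$. The optimality gap is therefore controlled by the correlation between $\varepsilon_t$ and $\omega_{t+1}$, which is exactly what the variance condition bounds.

## 5. Tightness of the Constant

This section shows that Theorem 1 is the strongest true form of the result. Wu and Gardner state the bound with $1$ in place of $c_T$. In their proof, the weighted noise term $(t+1)\gamma_tV=2V\frac{t+1}{t+2}$ is summed as $\frac12V\frac{t+1}{t+2}$. With this factor of $4$ restored, their argument also gives $c_T$. A small example shows that the printed bound is false.

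**Example 1 (Bayesian Linear Regression).** Take the prior $\mathcal N(0,2)$, the likelihood $y_i\sim\mathcal N(x_iz,2)$, and the two data points $(x_i,y_i)=(1,0)$ and $(0,0)$. The posterior is $\mathcal N(0,1)$. Use a uniform mini-batch of size one at $t=0$ and exact gradients afterwards. Then Assumption 1 holds with $V=\frac16$, while at $T=0$,
$$\mathbb E[D_{\mathrm{KL}}(\bar q_1,q^*)]=\frac16-\frac14\log\frac43>\frac1{12}=\frac V{T+2}.$$

The failure is not confined to the first step.

**Proposition 1.** *Fix $T\ge0$ and $c<c_T$. For the model in Example 1, with $\mathcal Q$ the univariate Gaussians and $\gamma_t=\frac2{2+t}$, there exist $V>0$ and a stochastic gradient satisfying Assumption 1 such that*
$$\mathbb E[D_{\mathrm{KL}}(\bar q_{T+1},q^*)]>\frac{cV}{T+2}.$$

The construction (see §B) multiplies the precision by a random factor that has mean one but is usually tiny. It describes the worst case under Assumption 1, and particular gradient estimators may do better.

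## 6. Related Work

The closest work is Wu and Gardner (2024), to whom the setting, the step sizes and the $\mathcal O(\frac1T)$ rate in Theorem 1 are due. Their proof specializes the analysis of Hanzely and Richtárik (2021). That analysis covers general relatively smooth objectives, whereas ours relies on conjugacy. Le Fay et al. (2025) extend the same descent lemma to biased gradient estimates, and Sun et al. (2025) use the same variance for non-conjugate models with mean-field Gaussian families.

Hendrikx (2024) gives a short analysis of stochastic mirror descent under a weaker variance condition. Building on it, Guilmeau et al. (2026, Proposition 5) obtain a bound that reads $\mathbb E[D_{\mathrm{KL}}(q^*,q_{T+1})]\le\frac{4V}{T+2}$ in the conjugate case. Their result needs no averaging and allows projections. However, it concerns the KL divergence in the opposite direction, which is not the ELBO gap. Under Assumption 1, our argument bounds both quantities at once (Remark 1).

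The tools we use are classical. The be-the-leader argument goes back to Hannan (1957) and appears in Kalai and Vempala (2005) and Cesa-Bianchi and Lugosi (2006, Lemma 3.1). Lemma 1 belongs to a known family of equivalences. Sato (2001) relates online variational Bayes on a discounted objective to stochastic natural gradients, and McMahan (2011) relates mirror descent to follow-the-regularized-leader. Chérief-Abdellatif et al. (2019) apply regret analysis to online variational inference. Averaging with linearly growing weights is familiar from Lacoste-Julien et al. (2012). Our contribution is to notice that be-the-leader on the losses (4) leaves precisely the variance in Assumption 1, and to determine the optimal constant.

## 7. Conclusion

For conjugate likelihoods, stochastic NGVI is follow-the-leader on linearly perturbed copies of the negative ELBO. Its $\mathcal O(\frac1T)$ rate then follows from one telescoping sum and Jensen's inequality. The resulting constant $c_T<4$ corrects the published one and cannot be lowered for any number of iterations.

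## References

Amari, S. Natural gradient works efficiently in learning. *Neural Computation*, 10(2), 1998.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chérief-Abdellatif, B.-E., Alquier, P., and Khan, M. E. A generalization bound for online variational inference. arXiv:1904.03920, 2019.

Guilmeau, T., Hendrikx, H., and Forbes, F. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. In *AISTATS*, 2026. arXiv:2604.00683.

Hannan, J. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*, 1957.

Hanzely, F. and Richtárik, P. Fastest rates for stochastic mirror descent methods. *Computational Optimization and Applications*, 79, 2021. arXiv:1803.07374.

Hendrikx, H. Investigating variance definitions for mirror descent with relative smoothness. arXiv:2404.12213, 2024.

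Hoffman, M. D., Blei, D. M., Wang, C., and Paisley, J. Stochastic variational inference. *Journal of Machine Learning Research*, 14, 2013.

Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

Lacoste-Julien, S., Schmidt, M., and Bach, F. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

Le Fay, Y., Chopin, N., and Barthelmé, S. Least squares variational inference. arXiv:2502.18475, 2025.

McMahan, H. B. Follow-the-regularized-leader and mirror descent: Equivalence theorems and L1 regularization. In *AISTATS*, 2011.

Raskutti, G. and Mukherjee, S. The information geometry of mirror descent. *IEEE Transactions on Information Theory*, 61(3), 2015.

Sato, M. Online model selection based on the variational Bayes. *Neural Computation*, 13(7), 2001.

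Sun, F., Fatkhullin, I., and He, N. Natural gradient VI: Guarantees for non-conjugate models. arXiv:2510.19163, 2025.

Wainwright, M. J. and Jordan, M. I. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2), 2008.

Wu, K. and Gardner, J. R. Understanding stochastic natural gradient variational inference. In *ICML*, PMLR 235:53398–53421, 2024. arXiv:2406.01870.

## A. Proof of the Main Theorem

**Proof of Lemma 1.** Since $\nabla\ell(\omega)=\eta-\eta^*$, we have
$$\nabla F_t(\omega)=\tfrac{t(t+1)}2(\eta-\eta^*)+\sum_{s<t}(s+1)\varepsilon_s .$$
The update (3) reads $\eta_{t+1}-\eta^*=\frac t{t+2}(\eta_t-\eta^*)-\frac2{t+2}\varepsilon_t$, or equivalently
$$\tfrac{(t+1)(t+2)}2(\eta_{t+1}-\eta^*)+(t+1)\varepsilon_t=\tfrac{t(t+1)}2(\eta_t-\eta^*).$$
Thus $\nabla F_{t+1}(\omega_{t+1})=\nabla F_t(\omega_t)=\dots=\nabla F_0(\omega_0)=0$. A stationary point of a convex function is a minimizer. ∎

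**Proof of Theorem 1.** For every realization of the noise,
$$
\begin{aligned}
\sum_{t=0}^Tf_t(\omega_{t+1})
&=\sum_{t=0}^T\big[F_{t+1}(\omega_{t+1})-F_t(\omega_{t+1})\big]\\
&\le\sum_{t=0}^T\big[F_{t+1}(\omega_{t+1})-F_t(\omega_t)\big]\\
&=F_{T+1}(\omega_{T+1})\le F_{T+1}(\omega^*)=0,
\end{aligned} \tag{5}
$$
where both inequalities are Lemma 1. Put $X_t=(t+1)\langle\varepsilon_t,\omega^*-\omega_{t+1}\rangle$. Jensen's inequality and (5) give
$$0\le\tfrac{(T+1)(T+2)}2\big[\ell(\bar\omega_{T+1})-\ell(\omega^*)\big]\le\sum_{t=0}^T(t+1)\big[\ell(\omega_{t+1})-\ell(\omega^*)\big]\le\sum_{t=0}^TX_t. \tag{6}$$
Because $\omega^*-\omega_{t+1,*}$ is a function of $\omega_t$, unbiasedness lets us replace $\omega^*$ by $\omega_{t+1,*}$ under the conditional expectation:
$$\mathbb E[X_t\mid\omega_t]=(t+1)\,\mathbb E[\langle\varepsilon_t,\omega_{t+1,*}-\omega_{t+1}\rangle\mid\omega_t]\le(t+1)\gamma_tV=2V\,\tfrac{t+1}{t+2}.$$
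The same bound holds for $\mathbb E[X_t]$. (Indeed, (6) with $T=t$ gives $X_t\ge-\sum_{s<t}X_s$. By induction, $X_t$ has an integrable lower bound, so the tower property applies and $X_t$ is integrable.)

Taking expectations in (6) and dividing by $\frac{(T+1)(T+2)}2$ bounds the ELBO gap by $\frac{c_TV}{T+2}$. By (2), this gap equals the expected KL divergence. ∎

**Remark 1.** The proof never evaluates the slack in (5), but doing so gives slightly more. The function $F_t$ is $\frac{t(t+1)}2A^*$ plus an affine function, and its gradient vanishes at $\omega_t$. Hence, by (1) and the computation in (2) with $q_t$ in place of $q^*$,
$$F_t(\omega)-F_t(\omega_t)=\tfrac{t(t+1)}2\big[A^*(\omega)-\langle\eta_t,\omega\rangle+A(\eta_t)\big]=\tfrac{t(t+1)}2D_{\mathrm{KL}}(q,q_t).$$
Using this identity instead of the last inequality in (5) yields
$$\mathbb E\big[D_{\mathrm{KL}}(\bar q_{T+1},q^*)+D_{\mathrm{KL}}(q^*,q_{T+1})\big]\le\frac{c_TV}{T+2}.$$

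## B. Missing Proofs in §5

Both constructions use zero-mean Gaussians, with $\phi(z)=(z,z^2)$ and $q_0=q^*=\mathcal N(0,1)$. The distribution $q_t=\mathcal N(0,1/\tau_t)$ has parameters $\eta_t=(0,-\tau_t/2)$ and $\omega_t=(0,1/\tau_t)$. Moreover,
$$D_{\mathrm{KL}}(\mathcal N(0,s),q^*)=\tfrac12(s-1-\log s). \tag{7}$$

A noiseless step moves the precision from $\tau_t$ to $m_t=(1-\gamma_t)\tau_t+\gamma_t$. Let $U_0,U_1,\dots$ be independent positive random variables with mean one, and choose the noise
$$\varepsilon_t=\Big(0,\ \frac{m_t(U_t-1)}{2\gamma_t}\Big).$$
This noise is unbiased. The update (3) gives $\tau_{t+1}=m_tU_t>0$, so the iterates stay in $\mathcal D$. The variance in Assumption 1 equals
$$\frac1{\gamma_t}\,\mathbb E\Big[\frac{m_t(U_t-1)}{2\gamma_t}\Big(\frac1{m_t}-\frac1{m_tU_t}\Big)\,\Big|\,\omega_t\Big]=\frac{\mathbb E[1/U_t]-1}{2\gamma_t^2}. \tag{8}$$

### B.1. Bayesian Linear Regression in Example 1

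The mini-batch estimator doubles the log likelihood of the sampled point. Since $\gamma_0=1$, the first iterate has precision $\tau_1=\frac12+x_i^2$. This is the construction above with $U_0$ uniform on $\{\frac12,\frac32\}$ and $U_t=1$ for $t\ge1$. We have $\mathbb E[1/U_0]=\frac43$, so (8) equals $\frac16$ at $t=0$ and vanishes afterwards. As $\bar q_1=q_1$, equation (7) gives
$$\mathbb E[D_{\mathrm{KL}}(\bar q_1,q^*)]=\tfrac12\Big(\tfrac43-1+\tfrac12\log\tfrac34\Big)=\tfrac16-\tfrac14\log\tfrac43 .$$
This exceeds $\frac1{12}$ because $\log\frac43<\frac13$. ∎

### B.2. Proof of Proposition 1

Let $Z_0,Z_1,\dots$ be independent standard normal variables. For $V>0$, set
$$U_t=\exp\big(\sigma_tZ_t-\tfrac12\sigma_t^2\big),\qquad\sigma_t^2=\log(1+2\gamma_t^2V).$$
Then $\mathbb E[U_t]=1$ and $\mathbb E[1/U_t]=e^{\sigma_t^2}=1+2\gamma_t^2V$. By (8), Assumption 1 holds with variance exactly $V$ at every step.

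Now fix $T$ and let $V\to\infty$. Each $U_t$ tends to $0$ almost surely. Starting from $m_0=\gamma_0=1$, induction shows that $m_t\to\gamma_t$ and $\tau_{t+1}=m_tU_t\to0$ almost surely. Therefore
$$\frac{\mathbb E[1/\tau_{t+1}]}{2V}=\frac{1+2\gamma_t^2V}{2V}\,\mathbb E[1/m_t]\longrightarrow\gamma_t,$$
where the equality uses the independence of $U_t$ and $m_t$, and the limit uses dominated convergence with $0<1/m_t\le1/\gamma_t$.

The averaged iterate is $\bar q_{T+1}=\mathcal N(0,\bar s)$, where $\bar s=\frac2{(T+1)(T+2)}\sum_{t=0}^T\frac{t+1}{\tau_{t+1}}$. Its expected variance $S=\mathbb E[\bar s]$ thus satisfies
$$\frac S{2V}\longrightarrow\frac2{(T+1)(T+2)}\sum_{t=0}^T(t+1)\gamma_t=\frac{c_T}{T+2}.$$
The right side of (7) is convex in $s$, so Jensen's inequality gives
$$\frac{\mathbb E[D_{\mathrm{KL}}(\bar q_{T+1},q^*)]}V\ge\frac{S-1-\log S}{2V}\longrightarrow\frac{c_T}{T+2}.$$
Since $c<c_T$, every sufficiently large $V$ proves the claim. ∎

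**Remark 2.** The noise distribution above depends on $t$, which Assumption 1 permits. With bivariate Gaussians it can be made to depend on $\omega_t$ alone. Append an independent coordinate with posterior $\mathcal N(0,1)$ and initialization $\mathcal N(2,1)$. At step $0$ only, add an independent uniform sign to the gradient of its mean. The mean of this coordinate then has absolute value $\frac2{t(t+1)}$ for $t\ge1$, so $\omega_t$ determines $t$. The variance bound becomes $V+1$ and the KL divergence does not decrease, so the same lower bound holds as $V\to\infty$.
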